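\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BS}{B_S}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle }
\newcommand{\Jh}{\hat{J}}
\newcommand{\Bh}{\hat{B}}
\newcommand{\A}{\mathcal{A}}

\title{A note on the extension of functionals with approximately symmetric Bregman distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
A Bregman distance is approximately symmetric on a set $M$ if exchanging two arguments from $M$
changes it by at most a constant factor. We ask when values and subgradients given on $M$ come from
a convex functional that has this property on the whole space. Approximate symmetry on $M$ is not
enough, even for convex $M$. We prove that, for any set that affinely spans $\R^n$, an extension exists
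if and only if every three points admit one with a uniform constant, and we express this condition
by explicit inequalities. The constant of the extension is $O(n)$. For $N$ points in an arbitrary
Banach space it is $O(\log N)$, and this order is optimal.
\end{abstract}

\section{Introduction}
Let $J$ be a convex functional on a convex subset $M$ of a real Banach space $X$. Given subgradients
$\xi_x\in\partial J(x)$ and $\xi_y\in\partial J(y)$, the Bregman distance and its symmetric version are
\begin{align*}
B(y,x)&=J(y)-J(x)-\dual{\xi_x,y-x},\\
\BS(x,y)&=B(x,y)+B(y,x)=\dual{\xi_x-\xi_y,x-y}.
\end{align*}
Motivated by error estimates in variational regularization, Kindermann \cite{K18} studied the
\emph{approximate symmetry}
\begin{equation}\label{sym}
B(x,y)\le C\,B(y,x)\qquad\text{for all } x,y\in M \text{ and all subgradients},
\end{equation}
where $C\ge1$. He established it for the $p$-th powers of the $L^p$-norms, $1<p<\infty$, and with $C=L/c_0$
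for functionals with an $L$-Lipschitz and $c_0$-strongly monotone gradient. In optimization, the
reciprocal of the best constant is called the symmetry coefficient \cite{BBT17}, and it has been computed for
several homogeneous functions in \cite{NG25}. On $\R^n$, condition \eqref{sym} is a form of the
engulfing property of Monge--Amp\`ere theory \cite{FM04}, and it is closely related to
quasisymmetric convexity \cite{Be03}.

A feature of \cite{K18} is that \eqref{sym} is required on $M$ only. For example,
$\sqrt{x^2+\epsilon}$ satisfies it on bounded intervals but not on $\R$. This raises the question whether
the restriction to $M$ is essential: \emph{can $J$ be redefined outside $M$ so that \eqref{sym} holds
everywhere?}

The question makes sense for every set $M\subset X$, convex or not. A \emph{jet} on $M$ assigns a number
$J(a)$ and a functional $\xi_a\in X^*$ to each $a\in M$. This is all that is needed to define $B$ and $\BS$ on $M$.
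A \emph{$C$-symmetric extension} of the jet is a continuous convex functional $\Jh:X\to\R$ that
satisfies \eqref{sym} on $X$ and has $\Jh(a)=J(a)$ and $\xi_a\in\partial\Jh(a)$ for all $a\in M$.
Our main result characterizes the jets that have such an extension.

\begin{theorem}\label{mainth}
Let $M$ be either a set of $N\ge2$ points in a Banach space $X$, with $D=\log N$, or any subset of
$X=\R^n$ that is not contained in a hyperplane, with $D=n$. For a jet on $M$ the following are equivalent.
\begin{itemize}
\item[(i)] The jet has a $C$-symmetric extension for some $C$.
\item[(ii)] There is a constant $C_3$ such that the restriction of the jet to any set of at most three points has a
$C_3$-symmetric extension.
\item[(iii)] There are $K\ge1$ and $\gamma\in(0,\frac12]$ such that for all $a,b,c\in M$
\begin{gather}
0\le\BS(a,b)\le K B(a,b),\qquad \xi_a=\xi_b\ \text{ if }\ \BS(a,b)=0,\label{two}\\
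|\dual{\xi_b-\xi_a,c-a}|\le K\,s_{\min}^{\gamma}\,s_{\max}^{1-\gamma},\label{three}
\end{gather}
where $s_{\min}$ and $s_{\max}$ are the smaller and the larger of $\BS(a,b)$ and $\BS(a,c)$.
\end{itemize}
Moreover, (ii) implies (iii) with $K$ and $\gamma$ depending only on $C_3$, and (iii) implies (i) with
$C\le\Gamma D$, where $\Gamma$ depends only on $K$ and $\gamma$.
\end{theorem}

In Section~\ref{sec:nec} we show that three points cannot be replaced by two and that the factor
$\log N$ cannot be improved. We also settle the question in its original form: for $n\ge2$, the only
open convex sets from which every approximately symmetric functional can be extended are $\R^n$ and the
half-spaces.

Theorem~\ref{mainth} is a finiteness principle of the kind known for Whitney's extension problem; see
\cite{F05}, and \cite{Dr24} for convex functions. Extension theorems for convex jets are known for the
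classes $C^1$ and $C^{1,\omega}$ \cite{AM17} and for smooth strongly convex functions \cite{THG17}.
Drori \cite{D18} showed that a smooth convex function on an open convex set need not extend with the
same smoothness constant. On the line, the related problem of extending quasisymmetric maps is treated in
\cite{V18}. We are not aware of an earlier extension theorem for \eqref{sym}. One can
combine \cite{THG17} with the bound $C=L/c_0$, but this requires $\BS(a,b)$ to be comparable to a squared
Euclidean distance. Condition \eqref{sym} is affinely invariant and refers to no norm or modulus
of continuity. In our proof, the norms are therefore built from the data, one for each point and each scale.

\section{Necessary conditions for an extension}\label{sec:nec}
We begin with an example. On $\R^2$ let
\[ J_0(x)=x_1^2\,(6+x_1^2+x_2^2),\qquad \det\nabla^2J_0(x)=12x_1^2\,(2+2x_1^2-x_2^2). \]
The Hessian is positive semidefinite on $G=\{x_2^2\le2+2x_1^2\}$. This set contains the strip
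$\{|x_2|<1\}$ and the wedge $\{|x_2|<1+x_1\}$. If the segment from $x$ to $y$ lies in $G$, then
\[ B(y,x)=\int_0^1(1-\lambda)w(\lambda)\,d\lambda,\qquad B(x,y)=\int_0^1\lambda w(\lambda)\,d\lambda, \]
with a polynomial $w$ of degree at most two that is nonnegative on $[0,1]$. Gauss quadrature with the
nodes $\frac12(1\pm1/\sqrt3)$ is exact for both integrals. Hence $J_0$ satisfies \eqref{sym} with
$C=2+\sqrt3$ on every convex subset of $G$. Now take two points $a\ne c$ on the axis $x_1=0$, and a point
$b$ with $b_1b_2\ne0$. Then
\begin{equation}\label{bad}
\BS(a,c)=0,\qquad \dual{\xi_b-\xi_a,c-a}=2b_1^2b_2(c_2-a_2)\ne0,
\end{equation}
so \eqref{three} fails for all $K$ and $\gamma$. By Theorem~\ref{mainth}, the jet on $\{a,b,c\}$ has no
approximately symmetric extension, although each pair of these points has one. Strict convexity does
not restore a uniform bound: $J_0+\epsilon\|x\|^2$ satisfies \eqref{sym} with the same constant, but
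it cannot satisfy \eqref{three} uniformly as $\epsilon\to0$.

We now show that \eqref{two} and \eqref{three} are necessary. For every jet we have the three-point identity
\begin{equation}\label{id}
B(c,b)=B(c,a)+B(a,b)-\dual{\xi_b-\xi_a,c-a}.
\end{equation}
Estimates like \eqref{mid} and \eqref{growth} below are familiar from the theory of the engulfing
property \cite{FM04}. We include the short proofs.

\begin{lemma}\label{lemdiff}
Let $J$ be continuous and convex on an open convex set $M$. Suppose that for each pair $x,y\in M$ the
inequality in \eqref{sym} holds for at least one choice of subgradients. Then $J$ is G\^ateaux
differentiable, so that \eqref{sym} holds. Moreover, for $a,b,c\in M$,
\begin{equation}\label{mid}
\frac{\BS(b,c)}{2(1+C)}\le J(b)+J(c)-2J\big(\tfrac{b+c}{2}\big)\le B(b,a)+B(c,a).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta\ge0$ be the jump of the derivative of $s\mapsto J(x+sh)$ at $0$, and let $0<\mu<1/C$. For any
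choice of subgradients, as $s\downarrow0$,
\[ s^{-1}B(x+sh,x-\mu sh)\to\Delta,\qquad s^{-1}B(x-\mu sh,x+sh)\to\mu\Delta. \]
Thus $\Delta\le C\mu\Delta$, and $\Delta=0$.

For $m=\frac{b+c}2$ we have $\BS(b,c)=2\BS(b,m)+2\BS(c,m)$. The middle term of \eqref{mid} equals both
$B(b,m)+B(c,m)$ and $B(b,a)+B(c,a)-2B(m,a)$. This gives the two inequalities.
\end{proof}

\begin{lemma}\label{lemnec}
Let $M$ be $X$ or an open half-space, and let $J$ be a continuous convex functional that satisfies
\eqref{sym} on $M$. Then \eqref{two} and \eqref{three} hold on $M$ with $\gamma=1/(1+C)$ and with $K$ depending
only on $C$.
\end{lemma}
\begin{proof}
Fix $a,b,c\in M$, and choose $e=\pm(c-a)$ such that $M+\lambda e\subset M$ for all $\lambda\ge0$. If $M=X$, either
sign may be taken. We first show that, with $K_0=2(1+C)(2C)^{1+C}$,
\begin{equation}\label{growth}
B(a+\lambda e,a)\le K_0\max\{\lambda^{1+C},\lambda^{1+1/C}\}\,B(c,a),\qquad\lambda\ge0.
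\end{equation}
Let $\phi(s)=B(a+s(c-a),a)$. Applying \eqref{sym} to the points with parameters $0$ and $s$ gives
\[ (1+1/C)\phi(s)\le s\phi'(s)\le(1+C)\phi(s). \]
So on each side of $0$, the quotient $\phi(s)/|s|^{1+C}$ is nonincreasing in $|s|$, and $\phi(s)/|s|^{1+1/C}$ is
nondecreasing in $|s|$. This proves \eqref{growth} for $e=c-a$. For $e=a-c$ it remains to show that
$\phi(-1)\le K_0\phi(1)$. Let $\mu=1/(2C)$. Since $\mu|\phi'(-\mu)|\ge\phi(-\mu)$, inequality \eqref{sym} for the
parameters $1$ and $-\mu$ yields
\[ 2C\phi(-\mu)\le\phi(1)-\phi(-\mu)+(1+\mu)|\phi'(-\mu)|\le C\big(\phi(-\mu)+2\phi'(1)\big). \]
Hence $\phi(-\mu)\le2(1+C)\phi(1)$, and $\phi(-1)\le\mu^{-1-C}\phi(-\mu)\le K_0\phi(1)$.

Now put $P=\dual{\xi_b-\xi_a,e}$. By \eqref{id} and $B\ge0$,
\[ \lambda P\le B(a+\lambda e,a)+B(a,b),\qquad -\lambda P\le B(b+\lambda e,b)+B(b,a). \]
The segments $[a,b+\lambda e]$ and $[b,a+\lambda e]$ have the same midpoint $m$. By the monotonicity above, applied
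along the first segment, and by convexity along the second,
\[ B(b+\lambda e,a)\le2^{1+C}B(m,a)\le2^C\big(B(b,a)+B(a+\lambda e,a)\big). \]
Also $B(b+\lambda e,b)\le2(1+C)(B(b+\lambda e,a)+B(b,a))$ by \eqref{mid}. Together with \eqref{growth} this gives
\[ \lambda|P|\le K_1\Big(\BS(a,b)+\max\{\lambda^{1/\gamma},\lambda^{1/(1-\gamma)}\}\BS(a,c)\Big),\qquad\lambda>0, \]
where $K_1$ depends only on $C$. Suppose that both distances are positive, and let $q=\BS(a,b)/\BS(a,c)$. We obtain
\eqref{three} by taking $\lambda=q^\gamma$ if $q\ge1$ and $\lambda=q^{1-\gamma}$ if $q<1$. If $\BS(a,c)=0$ or $\BS(a,b)=0$,
we let $\lambda\to\infty$ or $\lambda\to0$, respectively, and find $P=0$. In the second case $c\in M$ is arbitrary, so
$\xi_a=\xi_b$. Finally, $\BS\le(1+C)B$ by \eqref{sym}.
\end{proof}

Lemma~\ref{lemnec} proves the implication (ii)$\Rightarrow$(iii) of Theorem~\ref{mainth}, and (i)$\Rightarrow$(ii) is
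trivial. Granting the remaining implication, which is proved in Section~\ref{sec:proof}, we can
answer the question for convex sets.

\begin{theorem}\label{convexth}
Let $M\subset\R^n$, $n\ge2$, be nonempty, open and convex. Every convex functional that satisfies \eqref{sym} on $M$
has an approximately symmetric extension to $\R^n$ if and only if $M$ is $\R^n$ or a half-space.
\end{theorem}
\begin{proof}
For half-spaces, combine Lemma~\ref{lemnec} with Theorem~\ref{mainth}. Any other set $M\ne\R^n$ has two distinct
supporting half-spaces $\{f_1>0\}$ and $\{f_2>0\}$, whose normals are linearly independent or opposite. Fix $x_0\in M$.
In the first case, scale so that $f_1(x_0)=f_2(x_0)=\frac12$. Then $\pi=(f_1+f_2-1,f_1-f_2)$ maps $M$ into the
wedge above. In the second case $M$ lies in a slab, and there is an affine surjection $\pi:\R^n\to\R^2$ that maps $M$
into the strip and $x_0$ to the axis $x_1=0$. In both cases $\pi(M)$ is an open convex subset of $G$ that meets
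this axis. So $J_0\circ\pi$ satisfies \eqref{sym} on $M$, and by \eqref{bad} it violates \eqref{three}.
\end{proof}

Next we show that the loss of a factor $\log N$ cannot be avoided. The argument follows the classical idea of
iterating a Clarkson-type inequality along the Walsh transform.

\begin{theorem}\label{lowerth}
For each $k\ge1$ there is a jet on $N=2^{k+2}+1$ points spanning $\R^n$, $n=2^{k+1}$, that satisfies \eqref{two} and
\eqref{three} with $K=16$ and $\gamma=\frac12$, and such that every $C$-symmetric extension has $C\ge k/(2\log2)$.
\end{theorem}
\begin{proof}
Let $m=2^k$, let $e_1,\dots,e_m,f_1,\dots,f_m$ be an orthonormal basis of $\R^{2m}$, and let $H$ be the $k$-th tensor
power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Put $h_j=\sum_iH_{ji}e_i$. On
$M=\{0,\pm e_i,\pm f_j\}$ define $J(0)=0$, $\xi_0=0$, $J=\frac12$ at the other points, and
\[ \xi_{\pm e_i}=\pm e_i,\qquad\xi_{\pm f_j}=\pm\big(f_j+\tfrac34h_j\big). \]
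For nonzero $a,b\in M$ we have $B(a,0)=B(0,a)=\frac12$ and $B(b,a)=1-\dual{\xi_a,b}$. So all Bregman distances between
distinct points lie in $[\frac14,2]$, and \eqref{two} and \eqref{three} follow by means of \eqref{id}.

Let $\Jh$ be a $C$-symmetric extension. Averaging it with its reflection, we may assume that it is even. The
symmetric Bregman distance $\Bh_S$ of $\Jh$ then satisfies
\[ \Bh_S(x,y)+\Bh_S(x,-y)=2\Bh_S(x,0)+2\Bh_S(y,0)\ge2\big(1+\tfrac1C\big)\big(\Jh(x)+\Jh(y)\big). \]
Bounding the left-hand side by the first inequality in \eqref{mid}, we arrive at
\[ \Jh\big(\tfrac{x+y}2\big)+\Jh\big(\tfrac{x-y}2\big)\le\big(1-\tfrac1{2C}\big)\big(\Jh(x)+\Jh(y)\big). \]
The family $(h_j/m)_j$ is obtained from $(e_i)_i$ in $k$ rounds. In each round the vectors are grouped into
pairs $x,y$, and each pair is replaced by $\frac{x+y}2,\frac{x-y}2$. The subgradient inequality at $f_j$ gives
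$\Jh(h_j/m)\ge\frac14$. Therefore
\[ \frac m4\le\sum_j\Jh(h_j/m)\le\big(1-\tfrac1{2C}\big)^k\,\frac m2\le e^{-k/(2C)}\,\frac m2. \qedhere \]
\end{proof}

If these examples are placed in orthogonal subspaces of $\ell_2$, all Bregman distances between distinct points still lie in
$[\frac14,2]$. Thus, for infinite sets in Hilbert space, (ii) does not imply (i).

\section{The proof of Theorem~\ref{mainth}}\label{sec:proof}
It remains to prove (iii)$\Rightarrow$(i). The extension will be a smoothed maximum of affine functions, with the smoothing
done by $r_+^p=\max\{r,0\}^p$ for an exponent $p$ of order $D$. The Bregman distance of this function,
\[ \beta(s,r)=s_+^p-r_+^p-p\,r_+^{p-1}(s-r), \]
is not approximately symmetric. The following technical lemma shows that the defect is exponentially small in $p$.

\begin{lemma}\label{lemtech}
Let $p\ge3$, $Q\ge1$ and $r,s\in[-Q,1]$. Then
\begin{align}
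\beta(r,s)&\le176\,Qp\,\beta(s,r)+p^2\,16^{2-p}(r-s)^2,\label{b1}\\
\beta(s,r)&\ge Q^{-1}p^2\,8^{-p}(r-s)^2\qquad\text{if } r\ge\tfrac14.\label{b2}
\end{align}
\end{lemma}
\begin{proof}
Let $d=|r-s|\le2Q$. Taylor's formula gives
\[ \beta(s,r)=p(p-1)d^2\int_0^1(1-\lambda)\big(r+\lambda(s-r)\big)_+^{p-2}\,d\lambda. \]
If $r\ge\frac14$, the integrand is at least $\frac12\,8^{2-p}$ for $\lambda\le1/(16Q)$. This proves \eqref{b2}.

Let $m=\max\{r,s\}$ and $g(\lambda)=(m-\lambda d)_+^{p-2}$. Up to the factor $p(p-1)d^2$, the numbers $\beta(r,s)$ and $\beta(s,r)$ are
$\int_0^1\lambda g$ and $\int_0^1(1-\lambda)g$ in some order. Since $g$ is nonincreasing, both integrals lie between
$\int_0^1\lambda g$ and $\int_0^1g$. If $m\le\frac1{16}$, then $g\le16^{2-p}$, and \eqref{b1} follows. Otherwise
$g(\lambda)\ge(1-1/p)^{p-2}g(0)\ge g(0)/e$ for $\lambda\le1/(32Qp)$. As $0\le g\le g(0)$, we get
\[ \int_0^1\lambda g\ge\frac1{2g(0)}\Big(\int_0^1g\Big)^2\ge\frac1{64eQp}\int_0^1g, \]
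and \eqref{b1} follows again.
\end{proof}

We now fix a jet that satisfies \eqref{two} and \eqref{three}. Until the last step of the proof, $M$ is finite, and either
$D=\log|M|$, or $X=\R^n$ and $D=n$. The symbols $\lesssim$ and $\approx$ denote one-sided and two-sided bounds with constants
that depend only on $K$ and $\gamma$. We write
\[ \ell_a(x)=J(a)+\dual{\xi_a,x-a},\qquad a\in M. \]
By \eqref{two}, $\ell_a=\ell_b$ whenever $\BS(a,b)=0$. If $\BS$ vanishes identically, this common affine function is an
extension, so we exclude that case. From \eqref{two}, \eqref{three} and \eqref{id} we obtain the quasi-triangle inequality
\begin{equation}\label{tri}
\BS(b,c)\lesssim\BS(a,b)+\BS(a,c).
\end{equation}

Let $\epsilon=\gamma/2$. For $a\in M$ and $t>0$ we define a seminorm on $X$ by
\[ \|h\|_{a,t}=\max_{\substack{c,d\in M\\ \BS(c,d)>0}}\
\frac{|\dual{\xi_c-\xi_d,h}|}{t^\epsilon\,\BS(c,d)^\epsilon\,\big(t+\BS(a,c)+\BS(a,d)\big)^{1-2\epsilon}}. \]

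\begin{lemma}\label{lemnorm}
For $0<s\le t$,
\begin{equation}\label{n1}
(t/s)^\epsilon\|h\|_{a,t}\le\|h\|_{a,s}\le(t/s)^{1-\epsilon}\|h\|_{a,t}.
\end{equation}
There is $\Lambda=\Lambda(K,\gamma)\ge1$ such that, if $\BS(a,b)\le t$, then
\begin{gather}
\|h\|_{b,t}\le\Lambda\|h\|_{a,t},\qquad\|b-a\|_{a,t}\le\Lambda,\label{n2}\\
|\dual{\xi_b-\xi_a,h}|\le2\BS(a,b)^\epsilon\,t^{1-\epsilon}\|h\|_{a,t}.\label{n3}
\end{gather}
For all $a,b\in M$ and $t>0$,
\begin{equation}\label{n4}
t\,\|a-b\|_{b,t}\le\Lambda\big(t+\BS(a,b)\big).
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{n1} is clear from the definition, and the first part of \eqref{n2} follows from \eqref{tri}. For the second part,
let $T=t+\BS(a,c)+\BS(a,d)$. By \eqref{tri}, all symmetric distances among $a,b,c,d$ are $\lesssim T$. Writing
$\xi_c-\xi_d=(\xi_c-\xi_a)-(\xi_d-\xi_a)$ and using \eqref{three} with base point $a$, we find
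\[ |\dual{\xi_c-\xi_d,b-a}|\lesssim t^\gamma T^{1-\gamma}. \]
Writing $b-a=(b-d)-(a-d)$ and using \eqref{three} with base point $d$, we find
\[ |\dual{\xi_c-\xi_d,b-a}|\lesssim\BS(c,d)^\gamma T^{1-\gamma}. \]
The geometric mean of these bounds gives $\|b-a\|_{a,t}\lesssim1$. For \eqref{n3}, take $(c,d)=(b,a)$ in the definition, or use
\eqref{two} if $\BS(a,b)=0$. Finally, \eqref{n4} follows from \eqref{n1} and from \eqref{n2} at the scale $t+\BS(a,b)$.
\end{proof}

\paragraph{The extension.}
We fix $\eta,\kappa\in(0,1)$ by
\[ \eta=\frac1{4K\Lambda},\qquad\kappa^\epsilon=\frac{\eta}{8\Lambda}. \]
Two more parameters, $\tau\in(0,1]$ and $p\ge3$, will be chosen in \eqref{par}.

For $b\in M$ and $t>0$ there is a set $Y_{b,t}\subset X^*$ with $0\in Y_{b,t}$, $|Y_{b,t}|\le e^{2D}$ and
\begin{equation}\label{norming}
\tfrac12\|h\|_{b,t}\le\max_{\zeta\in Y_{b,t}}\dual{\zeta,h}\le\|h\|_{b,t},\qquad h\in X.
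\end{equation}
Indeed, if $D=\log|M|$, take $0$ and the functionals in the definition of the seminorm. If $D=n$, take $0$ and a
$\frac12$-net of the dual unit ball with at most $5^n$ elements. Let $Z_{b,t}=Y_{b,t}+\tau Y_{b,t}$. This set contains $Y_{b,t}$, has
at most $e^{4D}$ elements, and satisfies $|\dual{\zeta,h}|\le2\|h\|_{b,t}$ for $\zeta\in Z_{b,t}$.

For $t\in2^{\mathbb Z}$, let $M_t$ be a maximal subset of $M$ whose distinct points satisfy $\BS>\kappa t$. Thus every $a\in M$ has a
point $b\in M_t$ with $\BS(a,b)\le\kappa t$. For small $t$ this means $\BS(a,b)=0$. Let
\[ I=\{(b,t,\zeta):\ t\in2^{\mathbb Z},\ b\in M_t,\ \zeta\in Z_{b,t}\}. \]
For $v=(x,z)\in X\times\R$, $a\in M$ and $i=(b,t,\zeta)\in I$ we define the affine functions
\[ u_a(v)=z-\ell_a(x),\qquad r_i(v)=\eta\dual{\zeta,x-b}-\frac{u_b(v)}t-1, \]
and we call $i$ \emph{active} at $v$ if $r_i(v)>0$. Finally, let
\[ F(v)=\sum_{i\in I}r_i(v)_+^p,\qquad\Omega=\{F\le1\},\qquad\Jh(x)=\inf\{z:(x,z)\in\Omega\}. \]
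The nets $M_t$ play the role of a Whitney decomposition. Level sets of locally finite sums such as $F$ are a standard device in
the construction of smooth norms \cite{DGZ93}.

The set $\Omega$ is closed and convex, and $F$ is nonincreasing in $z$. By \eqref{n1},
\[ |t\,r_i(v)+u_b(v)+t|\le2\eta\,(t^\epsilon+t^{1-\epsilon})\|x-b\|_{b,1}. \]
This has three consequences. First, for $x$ in a bounded set, $F(x,z)=0$ for all large $z$. Second, $F(v)=\infty$ if $u_a(v)<0$ for
some $a\in M$, as we see by letting $t\to0$. Third, the sum defining $F$ is locally finite on the open set where all $u_a$ are positive.
Hence $\Jh$ is convex, bounded above on bounded sets, and at least $\max_a\ell_a$. In particular, it is continuous, with epigraph $\Omega$.
At $v=(a,J(a))$, $a\in M$, inequalities \eqref{n4} and \eqref{two} give
\[ t\,r_i(v)\le2\eta\Lambda\big(t+\BS(a,b)\big)-B(a,b)-t<0 \]
for all $i$, so $\Jh(a)\le J(a)$. Thus $\Jh(a)=J(a)$ and $\xi_a\in\partial\Jh(a)$.

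To prove approximate symmetry we have to locate the active indices. For $v\in\Omega$ let
$\delta(v)=\min_{a\in M}u_a(v)\ge0$, and let $a(v)$ be a minimizer. For $i=(b,t,\zeta)\in I$ put
\[ T_i(v)=t+\delta(v)+\BS(a(v),b). \]

\begin{lemma}\label{lemkey}
There are $\theta\in(0,1)$ and $K_2\ge1$, depending on $K$ and $\gamma$ but not on $\tau$ or $p$, such that for all $v=(x,z)\in\Omega$ and
$i=(b,t,\zeta)\in I$ the following hold.
\begin{itemize}
\item[(a)] $|t\,r_i(v)|\le K_2T_i(v)$.
\item[(b)] If $\min\{t,\delta(v)\}\le\theta T_i(v)$, then $t\,r_i(v)\le-\theta T_i(v)$.
\item[(c)] If $i$ is active at $v$, then $\theta T_i(v)<\min\{t,\delta(v)\}$ and $\|x-b\|_{b,t}\le K_2$.
\item[(d)] At most $e^{K_2D}$ indices are active at $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $a=a(v)$ and $\delta=\delta(v)$. As in \eqref{id}, for every $c\in M$,
\begin{equation}\label{uid}
u_c(v)=\delta+B(a,c)-\dual{\xi_c-\xi_a,x-a}.
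\end{equation}
Let $s\in2^{\mathbb Z}$ with $s\ge\delta$, choose $c\in M_s$ with $\BS(a,c)\le\kappa s$, and put $R=\|x-a\|_{a,s}$. Since $v\in\Omega$, we have
$r_j(v)\le1$ for all $j\in I$. So \eqref{norming}, \eqref{uid} and \eqref{n3} give
\[ \tfrac\eta2\|x-c\|_{c,s}\le2+u_c(v)/s\le4+2\kappa^\epsilon R. \]
By \eqref{n2} and the choice of $\kappa$,
\[ R\le\Lambda\|x-c\|_{c,s}+\Lambda^2\le8\Lambda/\eta+R/2+\Lambda^2. \]
Thus $R\lesssim1$. By \eqref{n1}, $\|x-a\|_{a,s}\lesssim1$ for every positive real $s\ge\delta$. Let $T=T_i(v)$. We apply \eqref{n1} with
$s=\delta$, or with $s\to0$ if $\delta=0$, and then \eqref{n2}. This yields
\begin{equation}\label{loc}
\|x-a\|_{a,T}+\|x-a\|_{b,T}\lesssim(\delta/T)^\epsilon,\qquad\|x-b\|_{b,T}\lesssim1.
\end{equation}

By \eqref{uid},
\begin{align*}
-t\,r_i(v)={}&\big[t+\delta+B(a,b)\big]-\eta t\dual{\zeta,a-b}\\
&-\big[\eta t\dual{\zeta,x-a}+\dual{\xi_b-\xi_a,x-a}\big].
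\end{align*}
The first bracket lies in $[T/K,T]$. The middle term has modulus at most $T/(2K)$ by \eqref{n4}. The last bracket has modulus
$\lesssim T(\delta/T)^\epsilon$ by \eqref{n1}, \eqref{n3} and \eqref{loc}. This proves (a). It also gives $\theta_1=\theta_1(K,\gamma)\in(0,1)$ such that
$-t\,r_i(v)\ge T/(4K)$ whenever $\delta\le\theta_1T$. If $\delta>\theta_1T$, we use instead $u_b(v)\ge\delta$ and \eqref{n1}:
\[ -t\,r_i(v)\ge u_b(v)-2\eta t\|x-b\|_{b,t}\ge\theta_1T-2\eta T(t/T)^\epsilon\|x-b\|_{b,T}. \]
By \eqref{loc}, this is at least $\theta_1T/2$ if $t/T$ is small enough. So (b) holds for a sufficiently small
$\theta\le\min\{\theta_1/2,1/(4K)\}$. Part (c) follows from (b), \eqref{loc} and \eqref{n1}.

By (c), an active index has $\theta\delta<t<\delta/\theta$ and $\BS(a,b)<t/\theta$. There are $\lesssim1$ choices of $t$ and at most $e^{4D}$ choices of
$\zeta$. As $D\ge\log2$, it suffices for (d) to count the points $b$ for fixed $t$. If $D=\log|M|$, there are at most $e^D$. If $X=\R^n$ and
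$D=n$, put $s=t/\theta$. Two distinct such points $b,b'\in M_t$ satisfy, by \eqref{n2} and \eqref{n3},
\[ \|b-a\|_{a,s}\le\Lambda,\qquad\kappa t<\dual{\xi_b-\xi_{b'},b-b'}\le4s\|b-b'\|_{a,s}. \]
Comparing volumes in the quotient of $\R^n$ by the kernel of $\|\cdot\|_{a,s}$, we find at most $(1+8\Lambda/(\kappa\theta))^n$ points.
\end{proof}

We now fix
\begin{equation}\label{par}
\tau=\frac1{8K_2},\qquad p=3+2K_2D\lesssim D,
\end{equation}
and select a subgradient of $\Jh$ at each point $x$. Let $x'$ be a second point, $v=(x,\Jh(x))$ and $v'=(x',\Jh(x'))$. We write
$a,\delta,r_i$ for $a(v),\delta(v),r_i(v)$, and $a',\delta',r_i'$ for the same quantities at $v'$. The Bregman distance of $\Jh$ is denoted by $\Bh$.

If $\delta=0$, then $\ell_a$ supports $\Jh$ at $x$. We select $\xi_a$, and so $\Bh(x',x)=u_a(v')$.

If $\delta>0$, then $F$ is continuously differentiable near $v$, and $F(v)=1$. By convexity, the affine function $w\mapsto F'(v)(v-w)$ is
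nonnegative on $\Omega$. It vanishes at $v$, and its coefficient in the last variable is $pW$, where $W=\sum_i(r_i)_+^{p-1}/t_i>0$ and $t_i$ is the
scale of the index $i$. It therefore defines a subgradient at $x$, for which
\begin{equation}\label{breg}
\Bh(x',x)=\frac1W\sum_i(r_i)_+^{p-1}(r_i-r_i').
\end{equation}
In particular, $\Bh(x',x)$ is a weighted average of the numbers $t_i(r_i-r_i')$ over the indices that are active at $v$.

By Lemma~\ref{lemdiff} it suffices to prove $\Bh(x,x')\lesssim p\,\Bh(x',x)$ for these subgradients. Let
\[ T=\delta+\delta'+\BS(a,a'). \]
We distinguish two cases by means of a constant $\theta_2=\theta_2(K,\gamma)>0$, which is chosen in the first case.

\paragraph{Case 1: $\min\{\delta,\delta'\}\le\theta_2T$.}
We show that $\Bh(x',x)\approx T$. Since the hypothesis is symmetric in $x$ and $x'$, this settles the case.

Suppose first that $\delta>0$, and let $i=(b,t,\zeta)$ be active at $v$. By Lemma~\ref{lemkey}(c), $t\approx\delta$ and $\BS(a,b)\lesssim\delta$. Hence
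$T_i(v')\approx T$ by \eqref{tri}. If $\theta_2$ is small enough, it follows that $\min\{t,\delta'\}\le\theta T_i(v')$. Parts (a) and (b) of the lemma now
give $-t\,r_i'\approx T$. Since $0<t\,r_i\le t\lesssim T$, we have $t(r_i-r_i')\approx T$, and the claim follows from \eqref{breg}.

If $\delta=0$, take $i=(b,t,0)$ with $t$ small and $\BS(a,b)=0$. Then $-t\,r_i'=\Bh(x',x)+t$ and $T_i(v')\approx t+T$. Letting $t\to0$, we get
$\Bh(x',x)\lesssim T$ from (a). If $T>0$, we get $\Bh(x',x)\gtrsim T$ from (b), and for $T=0$ this is trivial.

\paragraph{Case 2: $\min\{\delta,\delta'\}>\theta_2T$.}
Here $\delta\approx\delta'\approx T>0$ and $F(v)=F(v')=1$. Let $\A$ be the set of indices that are active at $v$ or at $v'$. By Lemma~\ref{lemkey},
\eqref{tri} and \eqref{par}, we have $|\A|\le2^p$, and every $i=(b,t,\zeta)\in\A$ satisfies
\begin{equation}\label{near}
t\approx T,\qquad\BS(a,b)+\BS(a',b)\lesssim T,\qquad r_i,r_i'\in[-Q,1],
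\end{equation}
with $Q=Q(K,\gamma)\ge1$. From $F(v)=1$ and H\"older's inequality we get $1\le\sum_i(r_i)_+^{p-1}\le|\A|^{1/p}\le2$, so $W\approx1/T$. The same
holds at $v'$. Since $F(v)=F(v')$, formula \eqref{breg} becomes
\begin{equation}\label{sum}
\Bh(x',x)\approx\frac Tp\sum_{i\in\A}\beta(r_i',r_i),\qquad\Bh(x,x')\approx\frac Tp\sum_{i\in\A}\beta(r_i,r_i').
\end{equation}

We claim that there is an index $j\in\A$ with
\begin{equation}\label{dom}
r_j\ge\tfrac14\qquad\text{and}\qquad|r_i'-r_i|\lesssim|r_j'-r_j|\quad\text{for all } i\in\A.
\end{equation}
This is the reason for using $Z_{b,t}$ in place of $Y_{b,t}$. Let $h=x'-x$ and
\[ \sigma_{b,t}=\|h\|_{b,t}+|u_b(v')-u_b(v)|/t. \]
The increments of $u_b$ and $u_a$ from $v$ to $v'$ differ by $\dual{\xi_b-\xi_a,h}$. By \eqref{near}, there is a scale comparable to $T$ that exceeds all
the values $t$ and $\BS(a,b)$ occurring in $\A$. Applying \eqref{n2} and \eqref{n3} at this scale, together with \eqref{n1}, we obtain
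\begin{equation}\label{sigma}
|r_i'-r_i|\lesssim\sigma_{b,t}\approx\sigma_{a,T}\qquad\text{for all } i=(b,t,\zeta)\in\A.
\end{equation}
Since $F(v)=1$ and $|\A|\le2^p$, some index $i_0=(b,t,\zeta_1+\tau\zeta_2)$ with $\zeta_1,\zeta_2\in Y_{b,t}$ has $r_{i_0}\ge\frac12$. Consider the indices
$j=(b,t,\zeta_1+\tau\zeta)$ with $\zeta\in Y_{b,t}$. By Lemma~\ref{lemkey}(c), $|r_j-r_{i_0}|\le2\eta\tau K_2\le\frac14$. So all of them have $r_j\ge\frac14$
and belong to $\A$. Their increments are
\[ r_j'-r_j=\rho+\eta\tau\dual{\zeta,h},\qquad\rho=\eta\dual{\zeta_1,h}-\frac{u_b(v')-u_b(v)}t. \]
Let $\mu$ be the largest modulus of these increments. Taking $\zeta=0$ gives $|\rho|\le\mu$. Then \eqref{norming} gives $\eta\tau\|h\|_{b,t}\le4\mu$,
and consequently $\sigma_{b,t}\lesssim\mu$. In view of \eqref{sigma}, an index $j$ that attains $\mu$ satisfies \eqref{dom}.

Now we sum \eqref{b1} over $\A$ and use $|\A|\le2^p$, \eqref{dom} and \eqref{b2}:
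\begin{align*}
\sum_{i\in\A}\beta(r_i,r_i')
&\le176\,Qp\sum_{i\in\A}\beta(r_i',r_i)+256\,p^2\,8^{-p}\max_{i\in\A}(r_i'-r_i)^2\\
&\lesssim p\sum_{i\in\A}\beta(r_i',r_i)+\beta(r_j',r_j)\lesssim p\sum_{i\in\A}\beta(r_i',r_i).
\end{align*}
By \eqref{sum}, $\Bh(x,x')\lesssim p\,\Bh(x',x)$. This proves the theorem for finite sets.

\paragraph{Infinite sets.}
Let $M\subset\R^n$ contain affinely independent points $a_0,\dots,a_n$. Choose increasing finite sets $M^{(k)}\subset M$ that contain these points, such that
the triples $(a,J(a),\xi_a)$ with $a\in\bigcup_kM^{(k)}$ are dense among all triples of the jet. Let $\Jh_k$ be a $C$-symmetric extension from $M^{(k)}$,
with $C\lesssim n$ independent of $k$.

The functions $\Jh_k-\ell_{a_0}$ are nonnegative. By \eqref{growth}, for each $\lambda>0$ they are bounded uniformly in $k$ at the points
$a_0\pm\lambda(a_l-a_0)$, $1\le l\le n$. By convexity they are uniformly bounded on bounded sets. So a subsequence of $(\Jh_k)$ converges locally uniformly to a
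convex function $\Jh$, and by density $\Jh(a)=J(a)$ and $\Jh\ge\ell_a$ for all $a\in M$. At any two points, the gradients of $\Jh_k$ converge along a further
subsequence to subgradients of $\Jh$, and these satisfy the inequality in \eqref{sym}. By Lemma~\ref{lemdiff}, $\Jh$ is a $C$-symmetric extension.
This completes the proof of Theorem~\ref{mainth}.\qed

\medskip
As an illustration, every metric $(d_{ij})$ on $N$ points is exactly the Bregman distance between $N$ points for some functional that satisfies \eqref{sym}
on $\R^N$ with $C=O(\log N)$. On the unit vectors $e_i$, put $J(e_i)=0$ and $\xi_{e_i}=-(d_{ij})_j$. Then $B(e_j,e_i)=d_{ij}$, and by \eqref{id} the
triangle inequality gives (iii) with $K=2$ and $\gamma=\frac12$.

Theorems~\ref{mainth} and \ref{lowerth} determine the order of the worst extension constant as a function of the number of points. As a function of the
dimension they only place it between $\log n$ and $n$, and we do not know the correct order.

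\end{document}
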